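# A RANK LOWER BOUND FOR HOMOGENEOUS CONES THAT ARE UNIVERSAL FOR SLICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** By results of Chua and Faybusovich, the cone of positive definite $n$-by-$n$ matrices has every $n$-dimensional homogeneous cone as a slice. Its rank, and hence its best barrier parameter, is $n$, however small the rank of the slice may be. We show that no other choice of finite-dimensional homogeneous cones avoids a polynomial loss. Given any countable family of such cones and any $n\ge3$, there is a homogeneous cone of rank three and dimension at most $n$ that is not a slice of any member of rank at most $n^{2/3}/3600$. For the cones we construct, the order $n^{2/3}$ is sharp. The bound concerns slices, that is, representations without auxiliary variables.

**Key words.** homogeneous cones, rank, barrier parameter, linear slices, compositions of quadratic forms

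**AMS subject classifications.** 90C25, 52A20

**1. Introduction.** An interior-point solver supports a fixed list of cones, and any other cone must be expressed through that list. The cost of doing so is partly measured by the barrier parameter of the cone that the solver is given.

An open pointed convex cone in a finite-dimensional space is *homogeneous* if its linear automorphisms act transitively on it. Vinberg [15] described these cones by $T$-algebras and attached to each an integer, its rank. Güler and Tunçel [9] identified the rank with the best barrier parameter. A cone $K\subset\mathbb R^n$ is a *slice* of a cone $\hat K$ if $K=M^{-1}(\hat K)$ for an injective linear map $M$. Chua [4] proved that every homogeneous cone in $\mathbb R^n$ is a slice of a positive definite cone of order at most $n$; this also follows from work of Faybusovich [7]. Thus a single homogeneous cone is universal for all those of dimension $n$.

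Chua pointed out a drawback of this representation: applied to a second-order cone, it raises the barrier parameter from $2$ to $n-1$. In rank two the remedy is to add the second-order cones to the list. It is natural to ask whether a similar remedy exists in each rank. Can the positive definite cones in Chua's theorem be replaced by some other sequence of homogeneous cones, of whatever dimensions, so that the rank of $\hat K$ is bounded in terms of the rank of $K$?

We show that this is already impossible in rank three. More precisely, we construct homogeneous cones $K_{N,\theta}$, $0<\theta<\pi/2$, of rank three and dimension $\Theta(N^{3/2})$, such that a homogeneous cone of rank at most $N/514$ has $K_{N,\theta}$ as a slice for only finitely many $\theta$. One cone of rank $8N+2$ has all of them as slices. In particular, let $u(n)$ be the least rank of a homogeneous cone that has every rank-three homogeneous cone of dimension at most $n$ as a slice. Then
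$$n^{2/3}/3600<u(n)\le n\qquad(n\ge3),$$
where the upper bound is Chua's. We do not close this gap, and our bound does not cover projections of slices (see Remark 5.4).

(Lower bounds are known when $\hat K$ is a positive definite cone; see Kummer [11] and Li and Shu [12] for the Euclidean ball. For more general $\hat K$, Saunderson [16], building on work of Fawzi and Averkov [1], obtained obstructions from neighborliness and chains of faces. These results treat one cone $K$ at a time. No argument of that kind can give a bound above three here, since each $K_{N,\theta}$ is a slice of itself. The existence of continuous families of homogeneous cones does not suffice either, since one cone has a continuum of slices. We know of no earlier lower bound on $u(n)$ that exceeds three.)

Section 2 recalls the matrix form of homogeneous cones and defines $K_{N,\theta}$. Section 3 converts a slice into an identity between linear operators. In section 4 we show that, when the rank of $\hat K$ is small, this identity forces $\hat K$ to contain two quaternionic structures at the angle $\theta$, and that a given cone contains only finitely many such angles. The main theorem is deduced in the last section.

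**2. Triangular systems and homogeneous cones.** All vector spaces are real and finite-dimensional, and $^*$ denotes the adjoint. The product of two spaces of operators means the span of the products of their elements.

Let $\mathcal V=\mathcal V_1\oplus\dots\oplus\mathcal V_r$ be an orthogonal sum of nonzero Euclidean spaces, with projections $P_1,\dots,P_r$. A *triangular system of rank $r$* is an algebra $\mathcal N$ of block lower-triangular operators on $\mathcal V$ such that

1. $P_j\in\mathcal N$ and $P_j\mathcal NP_j=\mathbb RP_j$ for all $j$, and
2. $x^*x\in\mathcal H(\mathcal N):=\{y+y^*:y\in\mathcal N\}$ for all $x\in\mathcal N$.

Let $K(\mathcal N)$ be the set of positive definite elements of $\mathcal H(\mathcal N)$, and let $G(\mathcal N)$ be the group of elements of $\mathcal N$ with positive diagonal. We use the following known description, in the form given by Ishi [10]; see also [5, sections 2–3].

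THEOREM 2.1. *If $\mathcal N$ is a triangular system of rank $r$, then $K(\mathcal N)$ is a homogeneous cone of rank $r$, and $g\mapsto g^*g$ is a bijection from $G(\mathcal N)$ onto $K(\mathcal N)$. Every homogeneous cone of rank $r$ is isomorphic to such a cone.*

In the notation of [4], the last assertion is obtained by taking $\mathcal N=L(\mathcal T^*)$. The inverse of $g\mapsto g^*g$ is a Cholesky factorization, so it is smooth and semialgebraic. Each $g\in G(\mathcal N)$ gives an automorphism $x\mapsto g^*xg$ of $K(\mathcal N)$.

Let $\mathcal C_j:=\mathcal NP_j$ be the $j$th column of $\mathcal N$. Polarizing condition 2 gives $x^*y+y^*x\in\mathcal H(\mathcal N)$ for $x,y\in\mathcal N$. Reading off blocks, we obtain an inner product on $\mathcal C_j$ with
$$x^*y+y^*x=2\langle x,y\rangle P_j\qquad(x,y\in\mathcal C_j),\tag{2.1}$$
and the inclusions
$$\mathcal C_j^*\,\mathcal C_l\subset P_j\mathcal NP_l\qquad(l<j).\tag{2.2}$$

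EXAMPLE 2.2 (compositions). Let $A,B,Z$ be nonzero Euclidean spaces. A *composition* is a linear map $b\mapsto\mu_b$ from $B$ to the operators $A\to Z$ such that $\mu_b^*\mu_b=|b|^2I$. The operators
$$\begin{bmatrix}x_1&0&0\\ a&x_2I&0\\ z&\mu_b&x_3I\end{bmatrix}\qquad(x_1,x_2,x_3\in\mathbb R,\ a\in A,\ b\in B,\ z\in Z)$$
on $\mathbb R\oplus A\oplus Z$ form a triangular system $\mathcal N_\mu$ of rank three. We write $K(\mu)$ for its cone. This construction is classical; see [13, 15].

EXAMPLE 2.3 (one scalar block). The lower-triangular operators on $\mathbb R^{p+1}\oplus Z$ whose last diagonal block is a multiple of $I_Z$ form a triangular system of rank $p+2$. Its cone has every $K(\mu)$ with $\dim A=p$ and target space $Z$ as a slice.

EXAMPLE 2.4 (the cones $K_{N,\theta}$). Fix $N\ge1$ and $0<\theta<\pi/2$, and put $A=\mathbb R^8\otimes\mathbb R^N$. We assemble a composition from three parts.

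Choose anticommuting skew-symmetric orthogonal matrices $\gamma_1,\dots,\gamma_4$ of order $8$, such as the left multiplications by four imaginary octonion units. They generate a Clifford algebra $\mathcal D$ of dimension $16$, which we let act on the first factor of $A$. Let $\mathbb H$ be the quaternions, with units $\mathbf i,\mathbf j,\mathbf k$. Define unital homomorphisms $\rho_1,\rho_2:\mathbb H\to\mathcal D$ by
$$\rho_1(\mathbf i)=\gamma_1,\quad\rho_1(\mathbf j)=\gamma_2,\qquad\rho_2(\mathbf i)=\cos\theta\,\gamma_1+\sin\theta\,\gamma_3,\quad\rho_2(\mathbf j)=\gamma_4 .$$
They satisfy $\rho_\nu(h)^*=\rho_\nu(\bar h)$, and their images together generate $\mathcal D$.

Next, choose orthonormal bases $(v_s)$ and $(v_s')$ of $\mathbb R^N$ such that

$(*)$ any $N$ of the $2N$ vectors $v_1,\dots,v_N,v_1',\dots,v_N'$ span $\mathbb R^N$.

The standard basis and the columns of a generic element of $SO(N)$ will do. Indeed, each minor is an analytic function on this connected group and is nonzero at some signed permutation matrix.

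Put $q=\lceil2\sqrt N\rceil+1$, so that $\binom q2\ge2N$. List the $2N$ skew-symmetric operators
$$\gamma_1\otimes v_sv_s^*,\qquad\gamma_1\otimes v_s'v_s'^*\qquad(1\le s\le N),\tag{2.3}$$
padded with zeros, as $J_{\alpha\beta}$, $1\le\alpha<\beta\le q$. Set $J_{\beta\alpha}=-J_{\alpha\beta}$ and $J_{\alpha\alpha}=0$. The block matrix $(\delta_{\alpha\beta}I+q^{-1}J_{\alpha\beta})$ is symmetric, and it is positive definite because $\|J_{\alpha\beta}\|\le1$. The block columns $R_\alpha:A\to A^q$ of its square root satisfy $R_\alpha^*R_\beta=\delta_{\alpha\beta}I+q^{-1}J_{\alpha\beta}$.

Finally, let $B=\mathbb H\oplus\mathbb H\oplus\mathbb R^q$ and $Z=A\oplus A\oplus A^q$, and define
$$\mu_{(h,h',\lambda)}\,a=\Big(\rho_1(h)a,\ \rho_2(h')a,\ \sum_\alpha\lambda_\alpha R_\alpha a\Big).$$
This is a composition, and each operator in (2.3) has the form $\mu_b^*\mu_{b'}$. We set $K_{N,\theta}:=K(\mu)$. Its dimension is $8N(q+3)+q+11$, so
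$$16N^{3/2}\le\dim K_{N,\theta}\le18N^{3/2}\qquad(N\ge514).\tag{2.4}$$

The rank of the ambient cone will enter only through the next lemma. It is an algebraic form of the known bound on chains of faces of a homogeneous cone [5, 8]. Chains of faces are put to a similar use in [16].

LEMMA 2.5. *Let $\mathcal N$ have rank $r$, and let $(U_s)_{s\in S}$ be a finite family of subspaces of $\mathcal V$. There is a set $S_0\subset S$ with $|S_0|\le r$ such that every $x\in\mathcal N$ that vanishes on $U_s$ for all $s\in S_0$ vanishes on $U_s$ for all $s\in S$.*

*Proof.* For a subspace $U$, let $\operatorname{Ann}U$ be the left ideal $\{x\in\mathcal N:xU=0\}$. Call $l$ a *pivot* of $U$ if $P_lxP_l\ne0$ for some $x\in\operatorname{Ann}U$. We claim that subspaces $U\subset U'$ with the same pivots have the same annihilator.

Otherwise, choose $x\in\operatorname{Ann}U\setminus\operatorname{Ann}U'$ whose last nonzero column $c=xP_l$ has $l$ as small as possible. By (2.1) and (2.2), $c^*x$ lies in $\mathcal N$ and has the diagonal block $|c|^2P_l$. So $l$ is a pivot of $U$, and hence of $U'$. Thus there is $x'=P_lx'\in\operatorname{Ann}U'$ with $x'P_l=P_l$. Then $x-cx'$ lies in $\operatorname{Ann}U\setminus\operatorname{Ann}U'$ and vanishes in the columns $l,\dots,r$. This contradicts the choice of $x$.

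Now start from $U=0$, and add one $U_s$ at a time for as long as some addition shrinks the annihilator. Each step removes a pivot, so there are at most $r$ steps. □

**3. Slices and linear operators.** A map that realizes a slice need not respect any algebraic structure. In this section we replace it by one that does. The first half of the proof follows the pattern of Borel's fixed point theorem [3, Theorem 10.4].

PROPOSITION 3.1. *Let $\mu$ be a composition, and suppose that $K(\mu)$ is a slice of $K(\mathcal N)$. Then there are linear maps $Y:B\to\mathcal N$ and $\xi:A\to\mathcal V$, with $\xi\ne0$, such that*
$$Y(b)^*Y(b')\,\xi=\xi\,\mu_b^*\mu_{b'}\qquad(b,b'\in B).\tag{3.1}$$

*Proof.* Let $\mathcal M$ be the set of linear maps $M:\mathcal H(\mathcal N_\mu)\to\mathcal H(\mathcal N)$ with $M(I)=I$ and $M^{-1}(K(\mathcal N))=K(\mu)$. It is nonempty because $K(\mathcal N)$ is homogeneous. It consists exactly of the linear maps that preserve the least eigenvalue of every element. Its members therefore preserve the operator norm, and $\mathcal M$ is compact and semialgebraic.

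For $t\in G:=G(\mathcal N_\mu)$ and $M\in\mathcal M$, write $M(t^*t)=g^*g$ with $g\in G(\mathcal N)$, and set
$$(t\cdot M)(x)=(g^{-1})^*\,M(t^*xt)\,g^{-1}.$$
By the uniqueness of $g$, this defines an action of $G$ on $\mathcal M$. The action is continuous and semialgebraic.

We show that it has a fixed point. Let $u_a,u_b,u_z\in\mathcal N_\mu$ have the single nonzero block $a$, $\mu_b$, $z$, respectively, and let $e_1,e_2,e_3$ be the diagonal projections of $\mathcal N_\mu$. List the one-parameter groups $I+\lambda u_z$, then $I+\lambda u_a$, then $I+\lambda u_b$, where $\lambda\in\mathbb R$ and $z,a,b$ run through bases. End the list with the three groups $I+(\lambda-1)e_p$, $\lambda>0$. The list generates $G$, and each initial segment generates a normal subgroup.

Let $\mathcal M_k$ be the set of points fixed by the first $k$ groups. It is compact, and it is $G$-invariant by normality. Let $M\in\mathcal M_k$, and let $t(\lambda)$ be the next group in the list. The bounded semialgebraic curve $t(\lambda)\cdot M$ has a limit as $\lambda\to\infty$ [2, Proposition 2.5.3]. This limit lies in $\mathcal M_k$, and by the group law it is fixed by every $t(\lambda)$. By induction, $G$ has a fixed point $M$.

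For this $M$, let $\phi(t)\in G(\mathcal N)$ be the Cholesky factor of $M(t^*t)$. Then $M(t^*xt)=\phi(t)^*M(x)\phi(t)$, and so $\phi$ is a smooth homomorphism. Its derivative $F:\mathcal N_\mu\to\mathcal N$ at $I$ preserves commutators and satisfies
$$M(u^*x+xu)=F(u)^*M(x)+M(x)F(u).\tag{3.2}$$
In particular, $M(u+u^*)=F(u)+F(u)^*$.

Put $Q_p=M(e_p)$, so that $F(e_p)=Q_p+\Delta$ with $\Delta$ skew-symmetric. Taking $u=x=e_p$ in (3.2) gives $2Q_p=2Q_p^2+[Q_p,\Delta]$. The commutator has zero diagonal in an eigenbasis of $Q_p$. Hence $Q_p^2=Q_p$ and $[Q_p,\Delta]=0$. So $F(e_p)$ is both normal and triangular, which makes it diagonal, and $\Delta=0$. The operators $F(e_p)=Q_p$ are thus orthogonal projections. Their sum is $I$, so they are mutually orthogonal.

Put $X(a)=F(u_a)$, $Y(b)=F(u_b)$, and $T(z)=F(u_z)$. Taking commutators with the $Q_p$ shows that
$$X(a)=Q_2X(a)Q_1,\qquad Y(b)=Q_3Y(b)Q_2,\qquad T(z)=Q_3T(z)Q_1 .$$
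The commutator of $u_b$ and $u_a$ now gives $Y(b)X(a)=T(\mu_ba)$. Taking $u=u_b$ and $x=u_z+u_z^*$ in (3.2), and multiplying by $Q_2$ on the left and by $Q_1$ on the right, gives $Y(b)^*T(z)=X(\mu_b^*z)$. Therefore
$$Y(b)^*Y(b')X(a)=X(\mu_b^*\mu_{b'}a).$$
Since $M$ is injective, $X\ne0$. So $\xi(a):=X(a)v$ is a nonzero map for some $v\in\mathcal V$, and it satisfies (3.1). □

**4. Triangular systems and quaternionic structures.** For $y,y'\in\mathcal C_j$, we regard $y^*y'$ as an operator on $\mathcal V_j$. We say that $\mathcal N$ *carries* the angle $\theta\in(0,\pi/2)$ if there are an index $j$, linear maps $y_1,y_2:\mathbb H\to\mathcal C_j$, a nonzero subspace $U\subset\mathcal V_j$, and a unital representation $\pi$ of $\mathcal D$ on $U$ such that
$$y_\nu(h)^*y_\nu(h')\,u=\pi\big(\rho_\nu(\bar hh')\big)\,u\qquad(\nu=1,2;\ h,h'\in\mathbb H;\ u\in U).$$
Here $\rho_2$ depends on $\theta$ as in Example 2.4.

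The next proposition is analogous to the theorem of Nielsen and Chuang [14] that a finite quantum processor can be programmed to perform only finitely many unitary operations exactly. Its proof is different. It uses the fact, familiar from Hurwitz–Radon theory, that no nonzero operator anticommutes with all three quaternion units.

PROPOSITION 4.1. *A triangular system carries only finitely many angles.*

*Proof.* Fix $j$ and $1\le m\le\dim\mathcal V_j$. Consider tuples consisting of an isometry $V:\mathbb R^m\to\mathcal V_j$, linear maps $y_1,y_2:\mathbb H\to\mathcal C_j$, and unital homomorphisms $\sigma_1,\sigma_2:\mathbb H\to\mathbb R^{m\times m}$, subject to
$$y_\nu(h)^*y_\nu(h')V=V\sigma_\nu(\bar hh').\tag{4.1}$$
These tuples form a real algebraic set $\Omega$. On $\Omega$, define
$$C(h,h')=\frac1m\operatorname{tr}\big(\sigma_1(h)\sigma_2(h')\big),\qquad\kappa=\sum_{h,h'\in\{\mathbf i,\mathbf j,\mathbf k\}}C(h,h')^2 .$$

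A carried angle $\theta$ gives a point of one of these finitely many sets $\Omega$. A nonempty product of distinct generators of $\mathcal D$ anticommutes with some generator, so it has trace zero in every representation. At this point, therefore, $C(\mathbf i,\mathbf i)=-\cos\theta$, the other eight terms vanish, and $\kappa=\cos^2\theta$.

The set $\Omega$ is a finite union of connected smooth manifolds [2, Proposition 2.9.10]. So it suffices to show that $\kappa$ is constant along smooth curves in $\Omega$.

Fix $\nu$ and drop it from the notation. By (4.1), we have $\sigma(h)=V^*y(1)^*y(h)V$ and $\sigma(h)^*=\sigma(\bar h)$. Also
$$y(h)V=y(1)V\sigma(h),\tag{4.2}$$
because (4.1) shows that the difference $D$ of the two sides satisfies $D^*D=0$.

For $x\in\mathcal C_j$, put $\Phi(x)=V^*y(1)^*xV$. We claim that $\Phi(x)\in\sigma(\mathbb H)$. This is clear for $x\in y(\mathbb H)$, so let $x$ be orthogonal to $y(\mathbb H)$. By (2.1) and (4.2), the matrix $V^*y(h)^*xV=\sigma(\bar h)\Phi(x)$ is skew-symmetric for every $h$. Hence $\Phi(x)$ is skew-symmetric and anticommutes with $\sigma(\mathbf i)$, $\sigma(\mathbf j)$, and $\sigma(\mathbf k)$. Anticommuting with the first two, it also commutes with their product $\sigma(\mathbf k)$. So $\Phi(x)=0$, which proves the claim.

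Now differentiate $\sigma(h)=V^*y(1)^*y(h)V$ along a curve in $\Omega$. The matrix $\omega=V^*\dot V$ is skew-symmetric, and (4.1) and (4.2) give
$$\dot\sigma(h)=[\sigma(h),\omega]+\Phi(\dot y(1))^*\sigma(h)+\Phi(\dot y(h)).$$
By the claim, $\dot\sigma_\nu(h)=[\sigma_\nu(h),\omega]+\sigma_\nu(\delta_\nu h)$ for a linear map $\delta_\nu:\mathbb H\to\mathbb H$. Since $\sigma_\nu$ is injective and multiplicative all along the curve, $\delta_\nu$ is a derivation of $\mathbb H$. It is therefore inner, and it acts on the imaginary quaternions as a skew-symmetric map.

The matrix $\omega$ is the same for $\nu=1$ and $\nu=2$, so its contribution to $\dot C$ is the trace of a commutator. Thus
$$\dot C(h,h')=C(\delta_1h,h')+C(h,\delta_2h').$$
As $\delta_1$ and $\delta_2$ are skew-symmetric, $\dot\kappa=0$. □

A cone can have $K_{N,\theta}$ as a slice although its triangular system does not carry $\theta$; this is what happens in Chua's theorem. The operators (2.3) are there to make this expensive. The use of two bases below is an uncertainty principle of the kind studied in [17].

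PROPOSITION 4.2. *Let $\mu$ be the composition of Example 2.4, and let $\mathcal N$ have rank $r\le N/514$. If (3.1) has a solution with $\xi\ne0$, then $\mathcal N$ carries $\theta$.*

*Proof.* Let $j$ be the largest index with $\eta:=P_j\xi\ne0$, and put $y(b)=Y(b)P_j\in\mathcal C_j$. Let $\mathcal B$ be the unital algebra of operators on $\mathcal V_j$ generated by $\mathcal C_j^*\mathcal C_j$. Define two spaces of linear maps from $A$ to $\mathcal V_j$ by
$$\mathcal X=\mathcal B\eta,\qquad\mathcal W=\sum_{l<j}P_j\mathcal NP_l\,\xi .$$
For $l<j$ we have $\mathcal C_jP_j\mathcal NP_l\subset\mathcal C_l$, so (2.2) gives $\mathcal B\mathcal W\subset\mathcal W$. Multiply (3.1) by $P_j$ on the left. By (2.2) and the choice of $j$,
$$\eta\,\mu_b^*\mu_{b'}-y(b)^*y(b')\,\eta\in\mathcal W .\tag{4.3}$$
Consequently
$$\mathcal X\mu_b^*\mu_{b'}\subset\mathcal X+\mathcal W\qquad(b,b'\in B).\tag{4.4}$$
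We shall find a subspace of $A$ on which the relevant errors in (4.3) span much less than $\mathcal X$ does, and then divide them out.

Take either of the two bases in $(*)$, and call it $(v_s)$. Put $E_s=I\otimes v_sv_s^*$, and $E_S=\sum_{s\in S}E_s$ for $S\subset\{1,\dots,N\}$. These projections commute with $\mathcal D$. Let
$$f_s=\dim\mathcal XE_s,\qquad f(S)=\dim\mathcal XE_S,\qquad\operatorname{top}(S)=\max_{S'\subset S,\ |S'|\le r}\ \sum_{s\in S'}f_s .$$
For each $S$, Lemma 2.5, applied to the subspaces $\xi(E_sA)$ with $s\in S$, gives a set $S_0\subset S$ with $|S_0|\le r$ such that
$$w\in\mathcal W\ \text{ and }\ wE_{S_0}=0\quad\Longrightarrow\quad wE_S=0 .\tag{4.5}$$

*Step 1. For every $S$,*
$$f(S)\ge\sum_{s\in S}f_s-\operatorname{top}(S).\tag{4.6}$$

The sum $\mathcal X'=\sum_{s\in S\setminus S_0}\mathcal X\gamma_1E_s$ is direct. Since $\gamma_1$ is invertible, its dimension is $\sum_{s\in S\setminus S_0}f_s$. By (2.3) and (4.4), we have $\mathcal X'=\mathcal X'E_S\subset\mathcal XE_S+\mathcal WE_S$. Since $\mathcal X'E_{S_0}=0$, (4.5) gives $\mathcal X'\cap\mathcal WE_S=0$. Hence $\dim\mathcal X'\le f(S)$, which implies (4.6).

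*Step 2. For at least one of the two bases, there is a set $S$ with*
$$f(S)>256\operatorname{top}(S).\tag{4.7}$$

Suppose not. For a given basis, order the indices so that $f_1\ge\dots\ge f_N$, and put $\tau_k=\sum_{s>kr}f_s$. The set $S=\{s:s>kr\}$ has $\operatorname{top}(S)=\tau_k-\tau_{k+1}$. So (4.6) and our supposition give
$$\tau_{k+1}\le f(S)\le256(\tau_k-\tau_{k+1}).$$
Thus $\tau_1\le\dim\mathcal X$ and $\tau_{k+1}\le\frac{256}{257}\tau_k$. Since $(1+\frac1{256})^{256}>2$ and $\mathcal X\ne0$, we get $\tau_{257}<\frac12\dim\mathcal X$. The elements of $\mathcal X$ that vanish on $\mathbb R^8\otimes v_s$ for all $s>257r$ therefore form a subspace of dimension greater than $\frac12\dim\mathcal X$.

The same holds for the other basis, and the two subspaces share a nonzero element. This element vanishes on $\mathbb R^8\otimes v$ for $2(N-257r)\ge N$ of the $2N$ basis vectors $v$. That contradicts $(*)$.

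*Step 3. Dividing out the errors.* Fix a basis and a set $S$ satisfying (4.7). Put
$$\mathcal E=\mathcal W\cap\mathcal X\mathcal D,\qquad\mathcal F=\mathcal EE_S\mathcal D,\qquad\eta_S=\eta E_S .$$
Then $\mathcal B\mathcal F\mathcal D\subset\mathcal F$. By (4.5) and $\dim\mathcal D=16$,
$$\dim\mathcal EE_S=\dim\mathcal EE_{S_0}\le\sum_{s\in S_0}\dim\mathcal XE_s\mathcal D\le16\operatorname{top}(S).$$
Hence $\dim\mathcal F\le256\operatorname{top}(S)<f(S)=\dim\mathcal B\eta_S$. It follows that $\eta_S\notin\mathcal F$.

Put $y_1(h)=y(h,0,0)$ and $y_2(h)=y(0,h,0)$. Let $\mathcal G$ be the unital subalgebra of $\mathcal B\times\mathcal D$ generated by the pairs
$$\big(y_\nu(h)^*y_\nu(h'),\ \rho_\nu(\bar hh')\big).$$
It is closed under adjoints, and its second projection is all of $\mathcal D$. Every $(\beta,d)\in\mathcal G$ satisfies
$$\beta\eta_S-\eta_Sd\in\mathcal F.$$
For the generators, this holds because $\beta\eta-\eta d\in\mathcal E$ by (4.3). It passes to products through the identity
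$$\beta\beta'\eta_S-\eta_Sdd'=\beta(\beta'\eta_S-\eta_Sd')+(\beta\eta_S-\eta_Sd)d' .$$
In particular, $(I,0)\notin\mathcal G$.

So $\mathcal I=\{\beta:(\beta,0)\in\mathcal G\}$ is a proper ideal of the first projection $\mathcal G_1$ of $\mathcal G$. It contains no invertible operator, since the inverse of an operator is a polynomial in it. Let $U\subset\mathcal V_j$ be the common kernel of $\mathcal I$. If $(\beta_i)$ is a basis of $\mathcal I$, then $U$ is the kernel of $\sum_i\beta_i^*\beta_i\in\mathcal I$, and so $U\ne0$. As $\mathcal I$ is an ideal, $U$ is invariant under $\mathcal G_1$.

The rule $\pi(d)=\beta|_U$ for $(\beta,d)\in\mathcal G$ now gives a well-defined unital representation of $\mathcal D$ on $U$. Applied to the generators of $\mathcal G$, it shows that $\mathcal N$ carries $\theta$. □

**5. Cones of rank three and universal cones.** We can now prove the main theorem. It allows the ambient cone to be a product of any finite number of factors of small rank.

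THEOREM 5.1. *Let $N\ge514$. The cones $K_{N,\theta}$, $0<\theta<\pi/2$, are homogeneous of rank three, and their dimension lies between $16N^{3/2}$ and $18N^{3/2}$. Moreover,*

(i) *if $\hat K$ is a homogeneous cone of rank at most $N/514$, or a finite product of such cones, then $K_{N,\theta}$ is a slice of $\hat K$ for only finitely many $\theta$; and*

(ii) *there is a homogeneous cone of rank $8N+2$ that has every $K_{N,\theta}$ as a slice.*

*Proof.* The rank and dimension were found in Example 2.4, and (ii) follows from Example 2.3.

For (i), use Theorem 2.1 to write the factors of $\hat K$ as $K(\mathcal N_1),\dots,K(\mathcal N_k)$. The direct sum $\mathcal N$ of these systems is a triangular system with $K(\mathcal N)=\hat K$. Suppose that $K_{N,\theta}$ is a slice of $\hat K$, and take $Y$ and $\xi$ from Proposition 3.1. Each $Y(b)$ preserves the direct sum decomposition, so (3.1) holds in every summand. In some summand $\mathcal N_i$, the component of $\xi$ is nonzero. By Proposition 4.2, $\mathcal N_i$ carries $\theta$. By Proposition 4.1, this leaves finitely many possibilities for $\theta$. □

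COROLLARY 5.2. *Let $\mathcal L$ be a countable family of homogeneous cones, and let $n\ge3$. There is a homogeneous cone of rank three and dimension at most $n$ that is not a slice of any finite product of members of $\mathcal L$ whose factors all have rank at most $n^{2/3}/3600$. In particular, $u(n)>n^{2/3}/3600$.*

*Proof.* Let $r=\lfloor n^{2/3}/3600\rfloor$. If $r=0$, any cone of rank three and dimension three will do. Otherwise put $N=514r<n^{2/3}/7$. By (2.4), $\dim K_{N,\theta}\le18\cdot7^{-3/2}n<n$. There are countably many products to consider, and by Theorem 5.1 each has $K_{N,\theta}$ as a slice for only finitely many $\theta$. So all but countably many $\theta$ give the required cone. □

Two remarks mark the limits of the theorem.

REMARK 5.3. The number of exceptional angles in Theorem 5.1(i) cannot be bounded in terms of the rank. Given finitely many angles, let $\mu$ be the direct sum of the corresponding compositions, with $B$ kept fixed. Restricting $a$ and $z$ to one summand gives the corresponding $K_{N,\theta}$ as a slice of the rank-three cone $K(\mu)$. Indeed, the other summands impose only the conditions $x_3>0$ and $x_2x_3>|b|^2$, which already hold.

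REMARK 5.4. Theorem 5.1(i) fails if projections of slices are allowed. By a Schur complement, $K(\mu)$ is described by $x_3>0$ and
$$(x_1,x_2,a)-x_3^{-1}\big(|z|^2,\ |b|^2,\ \mu_b^*z\big)\in\{(s,t,c):s>0,\ st>|c|^2\}.$$
The subtracted term is additive over the three parts of the composition in Example 2.4. Hence $K_{N,\theta}$ is a linear image of a slice of a product of three rank-three cones, whose isomorphism types do not depend on $\theta$. We do not know whether a countable family of homogeneous cones of bounded rank yields *all* homogeneous cones of rank three as projections of slices.
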